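# On How Large a Graph Can Graph Neural Networks Count Substructures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Villar and Bruna proved that the 2-Weisfeiler-Lehman test (2-WL) cannot count induced copies of any connected pattern with at least 3 nodes. Lanzinger and Barceló later showed that $k$-WL fails on every pattern with $p>k$ nodes. We determine how large the input graphs must be for this failure to occur. Put $r=p-k$. For every attributed pattern, the smallest counterexample has
$$p\cdot 2^{\Theta(\min\{p,\ (p/r)\log(p/r)\})}$$
nodes, up to a constant factor, and all constants are absolute. For $p=k+1$ its size lies between $2^{k-1}$ and $(k+1)2^{k-1}$, and the upper value is exact when the pattern's node features are distinct. As a consequence, on graphs with at most $p2^D$ nodes, counting any $p$-node pattern requires order $p-\Theta(p\log D/D)$, for all $D$ between a large constant and $(1-\varepsilon)p$. For patterns of moderate degree, the same law holds on arbitrarily large graphs of maximum degree $2^D$. The results also apply to Invariant Graph Networks.

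## 1 Introduction

Substructure counting was proposed by Chen et al. [2] as a measure of the expressive power of graph neural networks (GNNs). Their main theorem says that 2-WL cannot count induced copies of any connected pattern with $p\ge3$ nodes, and its proof exhibits a counterexample with $2p$ nodes. The same limitation follows for Message Passing Neural Networks (MPNNs) and second-order Invariant Graph Networks (2-IGNs). They also showed that $k$-WL counts all patterns with at most $k$ nodes.

On the space of all graphs, the question has since been settled. Neuen [17] characterized the patterns that $k$-WL counts as subgraphs. Lanzinger and Barceló [14] treated all labeled graph motif parameters, and proved that $k$-WL counts induced copies of a $p$-node pattern if and only if $k\ge p$. Curticapean and Neuen [3] studied counts of induced subgraphs with a given property.

A network, however, is usually applied to graphs of limited size or degree, and these characterizations do not say which order is needed there. Bounds on the order that identifies every $n$-node graph [12, 19] are linear in $n$, so they help only when $n=O(p)$. Dawar, Pago and Seppelt [4] let the pattern grow with the input and characterize, in several settings, when a bounded order suffices. Lichter and Vinall-Smeeth [15] study the size of the pattern needed to separate two given graphs. To our knowledge, no superlinear lower bound was known on the size of a counterexample to counting $(k+1)$-node patterns by $k$-WL.

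In this work we prove a quantitative form of the impossibility theorem, together with a matching converse. Our contributions are:

1. For every pattern and every $2\le k<p$, we construct small counterexamples. For any fixed $\varepsilon>0$, graphs with $O(p)$ nodes already defeat all orders up to $(1-\varepsilon)p$. For 2-WL, MPNNs and 2-IGNs, $p+3$ nodes suffice.
2. We prove that $k$-WL counts all patterns with $k+r$ nodes on graphs below an explicit size or degree threshold. For $r=1$ both thresholds are exponential in $k$. This is our main technical result.
3. The two bounds match up to a constant in the exponent and a constant factor, uniformly over all patterns and orders. The exponents agree asymptotically when $r=o(\log p)$. The bounds coincide exactly when $r=1$ and the node features are distinct.
4. We deduce, up to a constant factor, how many orders can be saved on graphs of given size or maximum degree.

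## 2 Framework

### 2.1 Attributed graphs and the $k$-WL test

Graphs are finite, simple and undirected, and may carry node features $x_v$ and edge features. The *type* $\tau_G(u,v)$ records whether $u,v$ are equal, distinct and non-adjacent, or adjacent. In the last case it also records the edge feature. A *pattern* $P$ is an attributed graph on $[p]=\{1,\dots,p\}$, not necessarily connected. We write $\mathsf C_I(G;P)$ for the number of induced subgraphs of $G$ isomorphic to $P$. The symbol $\log$ denotes the logarithm to base 2.

We use the convention of [2] for $k$-WL, $k\ge2$. The initial color of a $k$-tuple $s$ consists of the features and pairwise types of its entries. Writing $s[w\to v]$ for $s$ with its $w$th entry replaced by $v$, the update is
$$c^{(t+1)}(s)=\Big(c^{(t)}(s),\ \big(\{\!\{c^{(t)}(s[w\to v]):v\in V\}\!\}\big)_{w\in[k]}\Big).$$
Two graphs are indistinguishable if their multisets of colors agree for every $t$. This test has the power of the folklore $(k-1)$-WL test used in [14, 17].

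### 2.2 Counting on a space of graphs

**Definition 2.1.** A *$k$-counterexample* for $P$ is a pair of graphs $G,H$ that are indistinguishable by $k$-WL and satisfy $\mathsf C_I(G;P)\ne\mathsf C_I(H;P)$. Its *size* is the common number of nodes of $G$ and $H$. We write $N(P,k)$ for the least size of a $k$-counterexample.

As in [2], $k$-WL *counts* $P$ on a space $\mathcal G$ of graphs if $\mathcal G$ contains no $k$-counterexample. We write $\kappa(P,\mathcal G)$ for the least $k\ge 2$ with this property.

In this notation, the main theorem of [2] gives $N(P,2)\le2p$ for connected $P$ with $p\ge3$. The result of [14] is that $N(P,k)$ is finite exactly when $k<p$.

## 3 Substructure counting by $k$-WL

Throughout, $P$ has $p$ nodes with $\nu$ distinct node features, $2\le k<p$, and
$$r=p-k,\qquad \lambda=p/r,\qquad \Lambda=\min\{p,\lambda\log\lambda\}.$$

### 3.1 Graphs on which counting fails

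**Theorem 3.1.** *For every pattern $P$:*

1. $N(P,k)\le p+(k+1)(2^{k-1}-1)\le p2^{p-2}$.
2. *For every integer $q$ with $k<q\le p$,*
$$N(P,k)\le p-q+q\Big(\frac{33q}{q-k}\Big)^{4q/(q-k)}.$$
*In particular, $N(P,k)\le p(33\lambda)^{4\lambda}$.*
3. *If $p-2r\ge2$ and $P$ has maximum degree $\Delta_P$, there is a $(p-2r)$-counterexample whose graphs have maximum degree at most $(\Delta_P+1)(33\lambda)^{10\lambda}$.*

*If $P$ is unattributed, so are these counterexamples.*

The proof is in Appendix B. It overlays the pattern with a Cai–Fürer–Immerman (CFI) parity construction [1]. The base graph of the construction can be chosen independently of the pattern, and we choose it to be sparse.

### 3.2 Graphs on which counting succeeds

For integers $q>r\ge1$, define
$$\rho_r(q)=\frac{q-r}{q-1}\,\max\Big\{0,\ 1-\Big(\frac{r-1}{q-r}\Big)^{1/r}\Big\},\qquad L(p,r)=\sum_{q=r+2}^{p}\rho_r(q).$$
Note that $\rho_1(q)=1$, so $L(p,1)=p-2$.

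**Theorem 3.2.** *Let $G,H$ be a $k$-counterexample of size $n$ for $P$. Then:*

1. *$n\ge2^{L(p,r)}$. If $r=1$, then $n\ge\nu2^{p-2}$.*
2. *$n\ge\frac s4\,2^{L(p,r+s)}$ for every integer $1\le s<k$.*
3. *$G$ has maximum degree at least $2^{L(p,r)-1}-1$.*

For example, $k$-WL counts every $(k+1)$-node pattern on graphs with fewer than $2^{k-1}$ nodes. It also does so on graphs of any size with maximum degree below $2^{k-2}-1$. The bounds that do not involve $\nu$ hold for non-induced subgraph counts too, since these are determined by the induced counts of all $p$-node graphs.

The proof is in Appendix C. The idea is to keep a set of candidate images for each node of the pattern. A difference in counts that $k$-WL misses must involve a dense set of pairwise constraints, and we can arrange that each constraint is satisfied by at most half of the candidates. Fixing the image of one node then halves many candidate sets, and leaves a counterexample of order one lower. The sets never become empty, so they must have been large at the start.

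### 3.3 The size of the smallest counterexample

Combining the two theorems gives our main result, proved in Appendix D.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for every pattern $P$ and every $2\le k<p$,*
$$c\,p\,2^{\Lambda/20}\ \le\ N(P,k)\ \le\ p\,2^{C\Lambda}.$$
*Moreover, the following hold, with asymptotics as $p\to\infty$ uniform in $P$.*

1. *If $r=1$, then $\nu2^{k-1}\le N(P,k)\le(k+1)2^{k-1}$. In particular, $N(P,k)=(k+1)2^{k-1}$ if all node features of $P$ are distinct.*
2. *If $r=o(\log p)$, then $N(P,k)=2^{(1-o(1))p}$.*
3. *If $r/\log p\to\infty$ and $r=o(p)$, then $p\,\lambda^{(\ln2-o(1))\lambda}\le N(P,k)\le p\,\lambda^{(4+o(1))\lambda}$.*

### 3.4 The order needed at a given size or degree

We can also fix the space of graphs and ask for the order. The next theorem is proved in Appendix E.

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there are $D_0,c_\varepsilon>0$ such that, whenever $D_0\le D\le(1-\varepsilon)p$,*
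$$c_\varepsilon\,\frac{p\log D}{D}\ \le\ p-\kappa(P,\mathcal G)\ \le\ 42\,\frac{p\log D}{D}$$
*in each of the following settings:*

1. *$\mathcal G$ consists of all graphs with at most $p2^D$ nodes, and $P$ is any $p$-node pattern;*
2. *$\mathcal G$ consists of all graphs of maximum degree at most $2^D$, and $P$ is any $p$-node pattern with $\Delta_P+1\le2^{D/2}$.*

Thus on graphs with at most $p^2$ nodes, every pattern requires order $p-\Theta(p\log\log p/\log p)$. On graphs with at most $2^{p/2}$ nodes, the order is $p-\Theta(\log p)$.

## 4 Message Passing Neural Networks and Invariant Graph Networks

Neither MPNNs nor 2-IGNs separate graphs that are indistinguishable by 2-WL [2, Theorem 3.2 and Lemma 4.2]. Taking $k=2$ in Theorem 3.1(1) therefore gives:

**Corollary 4.1.** *For every pattern with $p\ge3$ nodes, connected or not, MPNNs and 2-IGNs fail to count its induced copies already on graphs with at most $p+3$ nodes.*

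For every $k\ge2$, two graphs are separated by some $k$-IGN if and only if $k$-WL distinguishes them [16, 9]. Hence:

**Corollary 4.2.** *Theorems 3.1–3.4 hold with $k$-IGNs in place of $k$-WL.*

## 5 Conclusions

The full order $p$ is needed for counting a $p$-node pattern only on spaces containing graphs of exponential size and degree. On graphs of smaller size some orders can always be saved, and up to a constant factor the saving does not depend on the pattern.

Two gaps remain. For unattributed patterns with $p=k+1$, our bounds differ by a factor $k+1$, and we do not know whether the value $(k+1)2^{k-1}$ is still exact. We also leave open the constant in the exponent in Theorem 3.3(3). Our results concern expressive power only and make no claim about training or generalization.

## A The game perspective on $k$-WL

A *partial isomorphism* from $G$ to $H$ is a partial map that preserves node features and types. We regard it as a set of pairs. For $k\ge1$, a *$k$-strategy* is a nonempty family $\mathcal S$ of partial isomorphisms of size at most $k$ with two properties:

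- $\mathcal S$ is closed under restriction.
- For each $\alpha\in\mathcal S$ with $|\alpha|<k$, there is a bijection $f:V(G)\to V(H)$ such that $\alpha\cup\{(v,f(v))\}\in\mathcal S$ for all $v$. We say that $f$ *extends* $\alpha$.

We write $G\equiv_kH$ if a $k$-strategy exists. The following facts are immediate from the definition.

**(S1)** If $\alpha\in\mathcal S$ and $|\alpha|+m\le k$, then repeated extension gives a bijection $\mathbf u\mapsto\mathbf v$ from $V(G)^m$ to $V(H)^m$ with $\alpha\cup\{(u_a,v_a):a\in[m]\}\in\mathcal S$.

**(S2)** If $\alpha\in\mathcal S$ and $1\le m\le k-|\alpha|$, then $\{\gamma:|\gamma|\le m,\ \alpha\cup\gamma\in\mathcal S\}$ is an $m$-strategy. In particular, $\equiv_k$ implies $\equiv_m$ for $m\le k$.

**(S3)** Say that $\mathcal S$ *respects* $(U,U')$ if $v\in U\Leftrightarrow v'\in U'$ whenever $\{(v,v')\}\in\mathcal S$. In that case the members of $\mathcal S$ with domain inside $U$ form a $k$-strategy from $G[U]$ to $H[U']$.

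The next lemma is standard [1, 11, 10]. We include the argument to cover features.

**Lemma A.1.** *For $k\ge2$, $G$ and $H$ are indistinguishable by $k$-WL if and only if $G\equiv_kH$.*

*Proof.* Suppose they are indistinguishable. Run the test until the partition of $V(G)^k\sqcup V(H)^k$ is stable. Let $\mathcal S$ consist of all restrictions of the maps $s_w\mapsto s'_w$, where $s\in V(G)^k$ and $s'\in V(H)^k$ have the same stable color. This is a nonempty family of partial isomorphisms. A member of size less than $k$ is already defined by the positions other than some $w$. By stability, the multisets of colors of $s[w\to v]$ and of $s'[w\to v']$ agree. Matching them gives an extending bijection.

Conversely, let $\mathcal S$ be a $k$-strategy. We show by induction on $t$ that $c^{(t)}(s)=c^{(t)}(\alpha(s))$ whenever $\alpha\in\mathcal S$ is defined on the entries of $s$. The case $t=0$ is clear. For the step, restrict $\alpha$ to the entries in positions other than $w$. An extending bijection then matches the $w$th multisets in the update. Finally, (S1) with $\alpha=\emptyset$ and $m=k$ matches all $k$-tuples by color. ∎

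## B Proof of Theorem 3.1 (small counterexamples exist for every pattern)

Call a graph $B$ *$k$-robust* if it has more than $k$ nodes and, after any set of at most $k$ nodes is deleted, one component contains more than half of the remaining nodes. Put
$$w_i=2^{\max\{\deg_B(i)-1,\,0\}},\qquad w(B)=\sum_{i\in V(B)}w_i.$$

The construction below adapts the form of the CFI graphs used in [8, 18]. The indistinguishability proof is the usual one of moving a twisted edge [5, 17].

**Lemma B.1.** *Let $k\ge2$ and let $B$ be $k$-robust with $q\le p$ nodes. Then $P$ has a $k$-counterexample of size at most $p-q+w(B)$. If every $w_i$ is at most $W$, its graphs have maximum degree at most $(\Delta_P+1)W^2$.*

*Proof.* **Construction.** Identify $V(B)$ with a subset of $[p]$. Let $E_i$ be the set of edges of $B$ at $i$, which is empty for $i\notin V(B)$. Let $A_i\subseteq\mathbb F_2^{E_i}$ be the space of even-weight vectors. Then $|A_i|=w_i$ for $i\in V(B)$, and $|A_i|=1$ otherwise.

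For $b\in\mathbb F_2^{E(B)}$, define a graph $G_b$ whose nodes are the pairs $(i,a)$ with $i\in[p]$ and $a\in A_i$. The nodes with first entry $i$ form the *fiber* of $i$. They carry the feature of node $i$ of $P$ and are pairwise non-adjacent. For $i\ne j$:

- If $ij\notin E(B)$, the pair $(i,a),(j,a')$ has type $\tau_P(i,j)$.
- If $ij\in E(B)$, the pair is adjacent exactly when $a_{ij}+a'_{ij}+b_{ij}=1$. The edge has the feature of $ij$ in $P$ if $ij\in E(P)$, and a fixed default feature otherwise.

Let $b$ be the indicator vector of $E(P)\cap E(B)$. The largest component of $B$ has at least two nodes, so it contains an edge $e_0$. Set $G=G_b$ and $H=G_{b+\mathbf 1_{e_0}}$.

Both graphs have $p-q+w(B)$ nodes. Since $|E_i|\le |A_i|$, their degrees are at most $(\Delta_P+W)W\le(\Delta_P+1)W^2$.

**Indistinguishability.** For $S\subseteq[p]$ with $|S|\le k$, let $\beta(S)$ be the node set of the largest component of $B-S$. We claim that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$. It suffices to consider adding one node of $B$ to $S$. If $B-S$ has $m$ nodes, then $|\beta(S)|>m/2$ and $|\beta(S')|\ge m/2$. So the two sets meet, and the claim follows because $\beta(S')$ is connected in $B-S$.

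For $t=(t_i)\in\prod_iA_i$, define
$$\varphi_t(i,a)=(i,a+t_i),\qquad (\partial t)_{ij}=(t_i)_{ij}+(t_j)_{ij}\quad(ij\in E(B)).$$
If $\partial t=\mathbf 1_{e_0}+\mathbf 1_e$, then $\varphi_t:V(G)\to V(H)$ preserves node features and all types, except between the two fibers joined by $e$. Call $t$ *good for $S$* if this equation holds for some edge $e$ with an endpoint in $\beta(S)$.

Let $\mathcal S$ consist of the restrictions $\varphi_t|_U$, where $|U|\le k$ and $t$ is good for the set of fibers that $U$ meets. These maps are partial isomorphisms, because $U$ misses one of the two fibers joined by $e$. The family is closed under restriction by the claim. It is nonempty because $t=0$ is good for $\emptyset$.

To verify extension, let $|U|<k$, let $S$ be its set of fibers, and let $t$ be good for $S$, with edge $e$ and endpoint $j\in\beta(S)$. Fix $i\in[p]$. Choose $j'\in\beta(S\cup\{i\})$, and choose an edge $e'$ at $j'$, which exists since $j'\in\beta(\emptyset)$. Take a path $j=j_0,\dots,j_m=j'$ inside $\beta(S)$, and consider the edge sequence
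$$g_0=e,\qquad g_l=j_{l-1}j_l\ \ (1\le l\le m),\qquad g_{m+1}=e'.$$
For $0\le l\le m$, add the even-weight vector $\mathbf 1_{g_l}+\mathbf 1_{g_{l+1}}$ to $t_{j_l}$. This changes $\partial t$ by $\mathbf 1_e+\mathbf 1_{e'}$. The resulting vector $t^{(i)}$ is therefore good for $S\cup\{i\}$, and it agrees with $t$ on $S$. The bijection that acts as $\varphi_{t^{(i)}}$ on the fiber of $i$, for each $i$, extends $\varphi_t|_U$. Hence $\mathcal S$ is a $k$-strategy, and it preserves fibers.

**Counting.** A *transversal* is a set with one node $(i,a_i)$ in each fiber. Every $a_i$ has even weight. Summing the adjacency conditions over $E(B)$ therefore shows that a transversal of $H$ induces $|E(P)|+1$ edges modulo 2. So no transversal of $H$ induces $P$. In $G$, the transversal with all $a_i=0$ does induce $P$.

For $J\subseteq[p]$, let $G_J$ and $H_J$ be the subgraphs induced by the fibers in $J$. A set of $p$ nodes is a transversal exactly when it meets every fiber. By inclusion–exclusion,
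$$\sum_{J\subseteq[p]}(-1)^{p-|J|}\big(\mathsf C_I(G_J;P)-\mathsf C_I(H_J;P)\big)$$
is the difference between the numbers of transversal copies of $P$, which is positive. Hence the counts in $G_J$ and $H_J$ differ for some $J$. By (S3), $G_J\equiv_kH_J$, so this pair is the required counterexample. ∎

**Lemma B.2.** *Let $q>k$, $\mu=q/(q-k)$ and $M=(33\mu)^{4\mu}$. There is a $k$-robust graph $B$ on $q$ nodes with $w(B)\le qM$.*

*Proof.* Put $\theta=4\ln(33\mu)/(q-k)$, so that $M=e^{\theta q}$. If $\theta\ge1$, take the complete graph. Otherwise include each edge independently with probability $\theta$.

If $B$ is not $k$-robust, some set of $m\ge q-k$ nodes induces only components of size at most $m/2$. Start with these components as groups, and merge the two smallest groups as long as there are at least four. We obtain at most three groups, each of size at most $m/2$, with no edges between them. At least $m^2/4$ pairs of nodes lie in different groups. The probability that $B$ is not $k$-robust is therefore at most
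$$\sum_{m\ge q-k}\binom qm3^me^{-\theta m^2/4}\le\sum_{m\ge1}\big(3e\mu\, e^{-\theta(q-k)/4}\big)^m=\sum_{m\ge1}(e/11)^m<\frac13.$$

Also $w_i\le(1+2^{\deg(i)})/2$ and $\mathbb E\,2^{\deg(i)}=(1+\theta)^{q-1}\le M$. Thus $\mathbb E\,w(B)\le q(1+M)/2\le\frac23qM$. By Markov's inequality, $w(B)>qM$ has probability at most $2/3$. Some outcome avoids both bad events. ∎

*Proof of Theorem 3.1.* Part 1 is Lemma B.1 with $B=K_{k+1}$. Part 2 follows from Lemmas B.1 and B.2.

For part 3, apply Lemma B.2 with $q=p$, so that $\mu=\lambda$. Fewer than $r$ nodes have $w_i>\lambda M$. Deleting them leaves a $(p-2r)$-robust graph in which every $w_i$ is at most $\lambda M$. Now apply Lemma B.1 and use $(\lambda M)^2\le(33\lambda)^{10\lambda}$. ∎

## C Proof of Theorem 3.2 (counterexamples have large size and degree)

### C.1 Partite graphs

A *$q$-partite graph* $X$ has parts $X_1,\dots,X_q$, no edges inside a part, and no edge features. The feature of a node is the index of its part.

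For a graph $F$ on $[q]$, let $h_F(X)$ be the number of tuples $(u_1,\dots,u_q)\in\prod_iX_i$ such that $u_iu_j$ is an edge whenever $ij\in E(F)$. Write $h=h_{K_q}$.

We call $X$ *$d$-thin* if, for all $i\ne j$, every node of $X_i$ has at most $d$ neighbors or at most $d$ non-neighbors in $X_j$. Thinness is preserved by shrinking parts. It is also preserved by complementing the edges between two parts, or by joining two parts completely. If either of these last two operations is applied to both graphs, any strategy between them remains a strategy.

The next lemma combines a special case of the treewidth theorem of [7, 6] with the Kővári–Sós–Turán argument [13].

**Lemma C.1.** *Let $r\ge1$ and $q\ge r+2$. If $X\equiv_{q-r}Y$ are $q$-partite and $h_F(X)\ne h_F(Y)$, then $|E(F)|\ge\rho_r(q)\binom q2$.*

*Proof.* Suppose $F$ has disjoint $r$-sets $A,B$ with no edge between them. Let $S$ be the set of the other $q-2r$ indices. Then
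$$h_F(X)=\sum_{\mathbf u\in\prod_{i\in S}X_i}\chi(\mathbf u)\,a(\mathbf u)\,b(\mathbf u).$$
Here $\chi$ indicates that the edges required inside $S$ are present. The factor $a$ counts the extensions to $A$ that have all required edges meeting $A$, and $b$ does the same for $B$.

By (S1), the tuples $\mathbf u$ can be matched bijectively with the corresponding tuples of $Y$ through members of the strategy. Matched tuples have the same $\chi$. Since $|S|+r=q-r$, two further applications of (S1) show that they have the same $a$ and the same $b$. This gives $h_F(X)=h_F(Y)$, a contradiction.

Hence for each $r$-set $A$, at most $r-1$ indices outside $A$ have no neighbor in $A$. Let $d_1,\dots,d_q$ be the degrees of $F$. Double counting gives
$$\sum_{i=1}^q\binom{q-1-d_i}{r}\le(r-1)\binom qr=\frac{q(r-1)}{q-r}\binom{q-1}r.$$
Let $g(z)=\max\{0,1-z/(q-r)\}^r$. If $d_i<q-r$, then
$$\binom{q-1-d_i}r\Big/\binom{q-1}r=\prod_{l=1}^{r}\Big(1-\frac{d_i}{q-l}\Big)\ge g(d_i).$$
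Otherwise $g(d_i)=0$, and the ratio is again at least $g(d_i)$. Since $g$ is convex, the average degree $\bar d$ satisfies $g(\bar d)\le(r-1)/(q-r)$. Rearranging gives $\bar d/(q-1)\ge\rho_r(q)$. ∎

### C.2 The halving lemma

**Lemma C.2.** *Let $q>r\ge1$ and $d\ge1$, and write $\ell(U)=\log\min\{|U|,2d\}$. Suppose $X\equiv_{q-r}Y$ are $q$-partite, $h(X)\ne h(Y)$, and $X$ is $d$-thin. Then all parts of $X$ are nonempty, and*
$$\frac1q\sum_{j=1}^q\ell(X_j)\ge L(q,r).$$
*If $r=1$, then moreover $\ell(X_j)\ge q-2$ for every $j$.*

*Proof.* Let $\mathcal S$ be a $(q-r)$-strategy. A bijection extending $\emptyset$ shows that $|X_j|=|Y_j|$ for all $j$. Since one of $h(X),h(Y)$ is positive, all parts are nonempty.

We fix $r$ and use induction on $q$. For $q=r+1$, the claims say only that nonnegative numbers are at least zero. So let $q-r\ge2$.

**Step 1: making the pairs of parts regular.** Run color refinement on the disjoint union of $X$ and $Y$. That is, start from the part indices, and repeatedly recolor each node by its color together with the multiset of its neighbors' colors.

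If $\{(u,v)\}\in\mathcal S$, then $u$ and $v$ have the same color in every round. Indeed, since $q-r\ge2$, some bijection extends $\{(u,v)\}$. It maps the neighbors of $u$ onto those of $v$, and by induction it preserves the colors of the previous round. So $\mathcal S$ respects every stable color class.

Each of $h(X)$ and $h(Y)$ is a sum over the choices of one stable color in each part. For some choice the two summands differ. Restrict both graphs to these classes, using (S3). Since the parts only shrink, it suffices to prove the claims for the restricted pair, and we keep the names $X,Y,\mathcal S$. Now, for all $i\neq j$, all nodes of $X_i$ have the same number of neighbors in $X_j$.

**Step 2: making the pairs of parts sparse.** For each pair $ij$ whose edge density in $X$ exceeds $1/2$, complement the edges between parts $i$ and $j$ in both graphs. Call the results $\tilde X$ and $\tilde Y$.

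By regularity, the number of $\tilde X$-neighbors of $u\in X_i$ in $X_j$ is the smaller of its numbers of $X$-neighbors and $X$-non-neighbors there. Hence
$$|N_{\tilde X}(u)\cap X_j|\le\min\{|X_j|/2,\ d\}.\tag{1}$$

In the sum defining $h(X)$, the edge indicator of a complemented pair is one minus its indicator in $\tilde X$. Expanding the product writes $h(X)$ as a signed sum of terms $h_F(\tilde X)$. The same expansion holds for $Y$. So there is a graph $F$ on $[q]$ with $h_F(\tilde X)\ne h_F(\tilde Y)$. By Lemma C.1,
$$2|E(F)|\ge q(q-1)\rho_r(q).\tag{2}$$

**Step 3: fixing one node.** Fix any $i\in[q]$, and let $f$ extend $\emptyset$. Split $h_F(\tilde X)$ and $h_F(\tilde Y)$ according to the $i$th entry of the tuple. For some $u\in X_i$, the contribution of $u$ differs from that of $f(u)$.

Define a $(q-1)$-partite graph $X'$ with parts indexed by $j\ne i$:
$$X'_j=\begin{cases}N_{\tilde X}(u)\cap X_j&\text{if }ij\in E(F),\\ X_j&\text{otherwise.}\end{cases}$$
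Between parts $j$ and $j'$, keep the edges of $\tilde X$ if $jj'\in E(F)$, and insert all edges otherwise. Define $Y'$ in the same way from $\tilde Y$ and $f(u)$.

Then $h(X')$ and $h(Y')$ are the two contributions above, so they differ. The graph $X'$ is $d$-thin. The $(q-1-r)$-strategy given by (S2) for $\alpha=\{(u,f(u))\}$ respects the new parts, so $X'\equiv_{q-1-r}Y'$. The induction hypothesis therefore applies to $X',Y'$.

By (1), $\ell(X'_j)\le\ell(X_j)-1$ whenever $ij\in E(F)$. Consequently
$$\sum_{j\ne i}\ell(X_j)\ge\deg_F(i)+\sum_{j\ne i}\ell(X'_j)\ge\deg_F(i)+(q-1)L(q-1,r).$$

**Step 4: averaging.** The last inequality holds for every $i$, with the same $X$ and $F$. Sum it over $i$, divide by $q(q-1)$, and use (2):
$$\frac1q\sum_j\ell(X_j)\ge\rho_r(q)+L(q-1,r)=L(q,r).$$

If $r=1$, then (2) forces $F=K_q$. Given $j$, carry out Step 3 with any $i\ne j$. This gives $\ell(X_j)\ge\ell(X'_j)+1\ge q-2$. ∎

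### C.3 From attributed graphs to partite graphs

Let $\mathcal S$ be an $m$-strategy from $G$ to $H$ that respects pairs $(U_i,U'_i)$ for $i\in[p]$. Define a $p$-partite graph $X=X(U_1,\dots,U_p)$ by
$$X_i=\{(i,v):v\in U_i,\ v\text{ has the feature of node }i\text{ of }P\}.$$
For $i\neq j$, join $(i,u)$ to $(j,v)$ when $\tau_G(u,v)=\tau_P(i,j)$. Define $Y$ in the same way from $H$ and the sets $U'_i$.

Types record equality, so $h(X)$ counts the induced embeddings of $P$ in $G$ that send each $i$ into $U_i$. The total number of induced embeddings is $|\mathrm{Aut}(P)|\cdot\mathsf C_I(G;P)$.

We also have $X\equiv_mY$. To see this, take all partial maps of size at most $m$ that have the form $(i,v)\mapsto(i,\alpha(v))$ for some $\alpha\in\mathcal S$. They are partial isomorphisms, and the family is closed under restriction. If such a map has size less than $m$, we may take $|\alpha|<m$. If $f$ extends $\alpha$, then $(i,v)\mapsto(i,f(v))$ extends the map.

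*Proof of Theorem 3.2, parts 1 and 3.* Take $U_i=V(G)$ and $U'_i=V(H)$ for all $i$. Then $X\equiv_{p-r}Y$ and $h(X)\ne h(Y)$.

The graph $X$ is $n$-thin, and its parts have at most $n$ nodes. So Lemma C.2 gives $n\ge2^{L(p,r)}$. For $r=1$, it shows that each node feature of $P$ occurs on at least $2^{p-2}$ nodes of $G$. This proves part 1.

Let $G$ have maximum degree $\Delta$. If $ij\in E(P)$, a node of $X_i$ has at most $\Delta$ neighbors in $X_j$. Otherwise it has at most $\Delta+1$ non-neighbors there. Thus $X$ is $(\Delta+1)$-thin, and Lemma C.2 gives $2(\Delta+1)\ge2^{L(p,r)}$. This proves part 3. ∎

For part 2, we obtain thinness by first fixing a few nodes. This is a version of Zemlyachenko's degree reduction [20].

**Lemma C.3.** *Let $G$ have $n$ nodes, let $s\ge1$ be an integer, and put $d=2n/s$. There are a set $Z$ of fewer than $s$ nodes and a partition of $V(G)$ into cells such that:*

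1. *nodes $v$ with the same profile $(\tau_G(z,v))_{z\in Z}$ lie in the same cell;*
2. *for every node $u$ and every cell $U$, the function $\tau_G(u,\cdot)$ is constant on all but at most $d$ nodes of $U$.*

*Proof.* Start with $Z=\emptyset$ and a single cell. We maintain property 1 and the condition that every cell has at least $d/2$ nodes.

Suppose property 2 fails for $u$ and $U$. Divide $U$ into classes according to $\tau_G(u,\cdot)$, and let $a$ be the largest class size. Then $|U|>a+d$. Collect classes one at a time until their total size first reaches $d/2$. This total is less than $d/2+a$, so more than $d/2$ nodes remain. Split $U$ into these two sets and add $u$ to $Z$. Both conditions are preserved.

Each step adds one cell, and there are at most $n/(d/2)=s$ cells. So the process stops after fewer than $s$ steps. ∎

*Proof of Theorem 3.2, part 2.* Apply Lemma C.3 to $G$. By (S1), a $k$-strategy from $G$ to $H$ has a member $\alpha$ with domain $Z$. Let $\mathcal S$ be the $(k-s)$-strategy that (S2) gives for $\alpha$.

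Define the profile of $v'\in V(H)$ as $(\tau_H(\alpha(z),v'))_{z\in Z}$. Members of $\mathcal S$ preserve profiles. For each cell $U$, let $U'$ be the set of nodes of $H$ whose profile occurs in $U$. Then $\mathcal S$ respects $(U,U')$. A bijection extending $\emptyset$ shows that the sets $U'$ partition $V(H)$.

Split the induced embeddings of $P$ according to the cells containing the images of $1,\dots,p$. For some choice of cells $U_1,\dots,U_p$, the associated partite graphs satisfy $h(X)\ne h(Y)$. They also satisfy $X\equiv_{p-(r+s)}Y$. By property 2, $X$ is $d$-thin for $d=2n/s$, and $d\ge1$ because $n\ge p>s$. Lemma C.2 now gives $4n/s\ge2^{L(p,r+s)}$. ∎

## D Proof of Theorem 3.3 (the bounds match)

**Lemma D.1.**

1. *If $\lambda\ge64$, then $L(p,2r)\ge\Lambda/18$.*
2. *Uniformly for $1\le r\le\log p$, we have $L(p,r)\ge(1-o(1))(1-p^{-1/(3r)})\,p$.*

*Proof.* For part 1, let $p/2\le q\le p$. Then $q\ge32r$, so
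$$\frac{q-2r}{q-1}\ge\frac{15}{16},\qquad\frac{2r-1}{q-2r}\le\frac{64}{15\lambda}\le\lambda^{-1/2}.$$
For $z\ge0$ we have $1-2^{-z}\ge\frac12\min\{z,1\}$. Taking $z=\log\lambda/(4r)$ gives
$$\rho_{2r}(q)\ge\frac{15}{32}\min\Big\{\frac{\log\lambda}{4r},1\Big\}\ge\frac{15\Lambda}{128p}.$$
There are at least $p/2$ such integers $q$, and $15/256>1/18$.

For part 2, let $q\ge\sqrt p$ with $p$ large. Then $(q-r)/(q-1)=1-o(1)$ and $(r-1)/(q-r)\le p^{-1/3}$. Summing $\rho_r(q)$ over these $q$ proves the claim. ∎

*Proof of Theorem 3.3.* **Lower bound.** If $\lambda<64$, then $\Lambda\le384$, and the trivial bound $N(P,k)\ge p$ suffices. If $\lambda\ge64$, then $\Lambda\ge\lambda$. Theorem 3.2(2) with $s=r$ and Lemma D.1(1) give
$$N(P,k)\ge\frac p{4\lambda}\,2^{\Lambda/18}\ge\frac p{4\Lambda}\,2^{\Lambda/18}\ge c\,p\,2^{\Lambda/20}$$
for an absolute constant $c>0$.

**Upper bound.** If $\lambda\ge2$, then $(33\lambda)^{4\lambda}\le2^{28\lambda\log\lambda}$. Parts 1 and 2 of Theorem 3.1 then give $N(P,k)\le p2^{28\Lambda}$. If $\lambda<2$, then $2k<p$, and Theorem 3.1(2) with $q=2k$ gives
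$$N(P,k)\le p\,(1+2\cdot66^8\,k/p).$$
Since $\Lambda\ge\ln\lambda\ge k/p$, this is at most $p2^{C\Lambda}$ for an absolute constant $C$.

**Parts 1 and 2.** Both follow from Theorems 3.1(1) and 3.2(1). For part 2 we also use Lemma D.1(2), noting that $p^{-1/(3r)}\to0$.

**Part 3.** Here $\lambda\to\infty$, so the upper bound follows from Theorem 3.1(2). For the lower bound, fix $\varepsilon\in(0,1)$ and set $s=\lceil\varepsilon r\rceil$ and $r'=r+s$. For $q\ge\varepsilon p$,
$$\frac{q-r'}{q-1}=1-o(1),\qquad \frac{r'-1}{q-r'}=O_\varepsilon(1/\lambda).$$
Since $(\ln\lambda)/r'\to0$, it follows that $\rho_{r'}(q)\ge(1-o(1))(\ln\lambda)/r'$. Summing over these $q$ gives
$$L(p,r')\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)\lambda\ln\lambda.$$
Theorem 3.2(2) gives $N(P,k)\ge\frac{\varepsilon p}{4\lambda}2^{L(p,r')}$. The claim follows because $2^{\lambda\ln\lambda}=\lambda^{\lambda\ln2}$ and $\varepsilon$ is arbitrary. ∎

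## E Proof of Theorem 3.4 (the order needed at a given size or degree)

Put $y=p\log D/D$ and $\kappa=\kappa(P,\mathcal G)$. We take $D_0$ sufficiently large. This also makes $p$ large and ensures $y\ge1$.

**Upper bound on $p-\kappa$.** Let $r=\lceil20y\rceil$. If $p-2r<2$, then $\kappa>p-2r$ trivially. Otherwise, note that $\lambda=p/r\le D/(20\log D)$. So $33\lambda\le D$ and $(33\lambda)^{10\lambda}\le2^{D/2}$.

In setting 1, Theorem 3.1(2) gives a $(p-r)$-counterexample in $\mathcal G$. In setting 2, Theorem 3.1(3) gives a $(p-2r)$-counterexample in $\mathcal G$. By (S2), a counterexample for one order is also one for every lower order. In all cases, $p-\kappa<2r\le42y$.

**Lower bound on $p-\kappa$.** It suffices to find $r\ge c_\varepsilon y$, with $p-r\ge 2$, such that $\mathcal G$ contains no $(p-r)$-counterexample.

*Case 1: $D\le p/40$.* Then $y\ge40\log D\ge80$. Take $r=\lfloor y/80\rfloor\ge y/160$. We have
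$$\lambda\ge80D/\log D\ge\max\{64,\sqrt D\},$$
so $\lambda\log\lambda\ge40D$ and hence $\Lambda\ge40D$.

By Theorem 3.3, every $(p-r)$-counterexample has size at least $cp2^{2D}>p2^D$. It is also a $(p-2r)$-counterexample. By Theorem 3.2(3) and Lemma D.1(1), its maximum degree is therefore at least $2^{2D-1}-1>2^D$. So it lies in neither space.

*Case 2: $p/40<D\le(1-\varepsilon)p$.* Then $y\le40\log p$. Choose $\delta\in(0,1)$ with $2^{-1/(3\delta)}\le\varepsilon/4$, and take $r=\lfloor\delta\log p\rfloor$. For large $p$ we have $r\ge\delta y/80$, and Lemma D.1(2) gives
$$L(p,r)\ge(1-\varepsilon/2)p\ge D+\varepsilon p/2.$$
By parts 1 and 3 of Theorem 3.2, every $(p-r)$-counterexample has more than $p2^D$ nodes and maximum degree greater than $2^D$. Again it lies in neither space. ∎
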